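# Locally Private Quantile Inference in Arbitrary Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how accurately $k$ quantiles can be estimated under $\varepsilon$-local differential privacy when users report once, in an order that the server cannot change. For $n$ values in $\{1,\dots,B\}$ and $\varepsilon\le1$, put $\Lambda=\log\min\{B,n\varepsilon^2/\log B\}$. If the stream is fixed in advance, the squared minimax rank error has order $\{\log B+\Lambda^2\min(\log 2k,\Lambda)\}/(n\varepsilon^2)$. Tracking one quantile throughout the stream is as hard as estimating all quantiles. If later values may depend on earlier public reports, the sum becomes the product $\Lambda^2\log B/(n\varepsilon^2)$, already for the median. One protocol with two bits per user attains all three rates and gives finite-sample simultaneous intervals. The lower bounds cover every one-pass protocol. They also show that a single vanishing change in a smooth distribution can rule out the interval width recently obtained by Liu and Hu for identically distributed data.

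## 1 Introduction

Wage records may reach a server grouped by employer or region, so that early respondents say little about later ones. When interim percentiles are published, they may also influence who responds next. A server that meets each respondent once cannot undo either effect by shuffling. We ask what these effects cost under local differential privacy (LDP).

The sharpest known procedures rely on a random order. For independent and identically distributed (i.i.d.) data with a regular density, Liu and Hu (2026) construct simultaneous intervals for $k$ quantiles with half-width $O_{\mathbb P}\{\log^{3/2}(2k)/(\varepsilon\sqrt n)\}$. An initial cohort locates the quantiles on behalf of the later cohorts, and their census application permutes the records before forming the cohorts. They leave compact reports and time-uniform bands as open directions; Cai, Hu and Wu (2026) treat time-uniform inference for one quantile of i.i.d. data. For arbitrary values in $[B]=\{1,\dots,B\}$, Aamand et al. (2025) show that one quantile has optimal rank error of order $\sqrt{\log B/(n\varepsilon^2)}$. Their protocol also draws a random permutation of the users.

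Less is known when the order is imposed. A fixed range tree (Cormode et al., 2019) ignores the order and has error $O\{\log^{3/2}B/(\varepsilon\sqrt n)\}$; see Aamand et al. (2025, Appendix D). Without privacy, Okoroafor et al. (2023) estimate the cumulative distribution function (CDF) of an adversarial stream from one comparison per user, with error $O\{(\log B/n)^{1/3}\}$. We are not aware of matching bounds for private streams.

For a stream $x_1,\dots,x_n\in[B]$ and a *cut* $b\in\{0,\dots,B\}$, let $R_t(b)=\#\{s\le t:x_s\le b\}$. The rank error of $q\in[B]$ at probability $\tau$ and time $t$ is
$$
e_t(q,\tau)=n^{-1}\operatorname{dist}\bigl(\tau t,\,[R_t(q-1),R_t(q)]\bigr).
$$
A stream is *fixed* if it is chosen before the protocol starts. It is *responsive* if each value may depend on earlier reports. In both cases every user follows the protocol. Write
$$
\Lambda=\log\min\{B,\ n\varepsilon^2/\log B\}.
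$$
Our main result identifies the minimax rank error $\Delta$ for $k$ equally spaced probabilities.

| Stream and task | Order of $n\varepsilon^2\Delta^2$ |
|---|---|
| Order chosen by the server, $k=1$ (Aamand et al., 2025) | $\log B$ |
| Fixed stream, estimates at time $n$ | $\log B+\Lambda^2\min(\log 2k,\Lambda)$ |
| Fixed stream, estimates at all times, any $k$ | $\log B+\Lambda^3$ |
| Responsive stream, either task, any $k$ | $\Lambda^2\log B$ |

For the upper bounds, one private bit moves the public thresholds so that no cut is left unresolved too often. A second bit supplies tree scores at those thresholds. A max–min decoder turns the scores into a monotone rank function without increasing the order of the pointwise error, although the tree changes with every user.

For the lower bounds, late arrivals decide which ranks of the early arrivals matter. A responsive stream can also repeat a hard problem on nested intervals, each time entering the cell where the server is most mistaken. We make this choice so that the transcript does not reveal the sign of the accumulated error.

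Section 2 describes the procedure and Section 3 states the guarantees. Section 4 presents the comparison problem behind the lower bounds, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Two private bits and quantile inference

In a *one-pass protocol*, user $t$ releases a report $Z_t$ in a standard Borel space, with conditional law $\mathcal M_t(\cdot\mid x_t,Z_{1:t-1})$. The public query and public coins count as part of the report. We require
$$
\mathcal M_t(S\mid x,z)\le e^{\varepsilon}\mathcal M_t(S\mid x',z)
$$
for all $S,x,x',z$. Outputs at time $t$ are possibly randomized functions of $Z_{1:t}$. In a responsive stream, $x_t$ is a function of $Z_{1:t-1}$ and the stream's own randomness. Fixed streams are a special case.

Let $K=2^H$ be the smallest power of two with $K\ge e^\Lambda$. At time $t$ our server publishes thresholds
$$
0=\beta_{t,0}\le\beta_{t,1}\le\dots\le\beta_{t,K}=B.
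$$
The user's cell $I_t\in[K]$ is defined by $\beta_{t,I_t-1}<x_t\le\beta_{t,I_t}$. Define the rounded cuts and rounded ranks by
$$
c_t(b)=\max\{i:\beta_{t,i}\le b\},\qquad R_t^-(b)=\sum_{s\le t}\mathbf 1\{I_s\le c_s(b)\}.
$$
Randomized response, written $\mathrm{RR}$, keeps a sign with probability $e^{\varepsilon/2}/(1+e^{\varepsilon/2})$ and otherwise flips it. Its mean is its input divided by $\kappa=\coth(\varepsilon/4)$.

### 2.1 Tree scores from one bit

Let $\mathcal V$ be the set of dyadic intervals of $[K]$, including $[K]$. Each cell belongs to $H+1$ of them. The server publishes independent standard normal variables $g_{t,v}$, $v\in\mathcal V$. The user's *score bit* and the decoded scores are
$$
Y_t=\mathrm{RR}\Bigl(\operatorname{sign}\sum_{v\ni I_t}g_{t,v}\Bigr),\qquad
\psi_{t,v}=\kappa\sqrt{\pi(H+1)/2}\;Y_t\,g_{t,v}.
\tag{2.1}
$$

**Proposition 2.1 (Score moments).** *Given the past and $I_t$, the vector $\zeta_t$ with entries $\psi_{t,v}-\mathbf 1\{I_t\in v\}$ is centered. For every $\phi\in\mathbb R^{\mathcal V}$,*
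$$
\mathbb E\,e^{\langle\phi,\zeta_t\rangle}\le e^{V\|\phi\|_2^2/2},\qquad V=2\pi(H+1)\kappa^2.
$$

The binary expansion of $c\in\{0,\dots,K\}$ splits $\{1,\dots,c\}$ into a set $\mathcal D(c)$ of at most $H$ dyadic intervals of decreasing length. The prefix score $G_t(c)=\sum_{v\in\mathcal D(c)}\psi_{t,v}$ is therefore unbiased for $\mathbf 1\{I_t\le c\}$.

### 2.2 Localization in arbitrary order

Fix $\alpha\in(0,1)$, and put $\ell=\log\{4(B+1)/\alpha\}$ and $\gamma=\sqrt{2\ell/(n\kappa^2)}$. If $K\ge B$, take $\beta_{t,i}=\min(i,B)$ and omit localization. Otherwise, keep a weight $w_t(b)$ on every cut, starting from $w_1\equiv1$. With $W_t=\sum_bw_t(b)$, set
$$
\beta_{t,i}=\min\Bigl\{b:\sum_{b'\le b}w_t(b')\ge iW_t/K\Bigr\}.
\tag{2.2}
$$
The server publishes independent fair signs $\sigma_{t,1},\dots,\sigma_{t,K}$ and receives the *localization bit* $Y_t'=\mathrm{RR}(\sigma_{t,I_t})$. It then updates
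$$
\widehat u_t(b)=\kappa Y_t'\sum_{i=1}^K\sigma_{t,i}\mathbf 1\{\beta_{t,i-1}<b<\beta_{t,i}\},\qquad
w_{t+1}(b)=w_t(b)e^{\gamma\widehat u_t(b)}.
\tag{2.3}
$$
A cut tends to gain weight when it lies strictly inside the user's cell. Later thresholds then gather near it.

### 2.3 Monotone decoding and quantile intervals

For $0\le c\le c'\le K$, let $\mu(c,c')$ be the integer in $[c,c']$ divisible by the highest power of two, with zero divisible by every power. It is unique, because an even multiple of $2^j$ lies between any two odd multiples. For cuts $a\le a'$, define
$$
S_t(a,a')=\sum_{s\le t}G_s\bigl(\mu(c_s(a),c_s(a'))\bigr),\qquad
\widehat R_t(b)=\max_{a\le b}\ \min_{a'\ge b}S_t(a,a').
\tag{2.4}
$$
As $b$ increases, the maximum ranges over a larger set and the minimum over a smaller one. Hence $\widehat R_t$ is nondecreasing.

Let $Q_t(y)=\min\{b\in[B]:R_t(b)\ge y\}$, with value $B$ if the set is empty. Define $\widehat Q_t$ from $\widehat R_t$ in the same way. The point estimate at probability $\tau$ is $\widehat Q_t(\tau t)$, and the interval with radius $\rho$ is
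$$
\mathcal I_t(\tau)=[\widehat Q_t(\tau t-\rho),\ \widehat Q_t(\tau t+\rho)].
\tag{2.5}
$$

> **Algorithm 1. Two-bit quantile inference in arbitrary order**
>
> **Input:** $n,B,\varepsilon,\alpha$, and a radius $\rho$ from Theorem 3.4. For $t=1,\dots,n$:
> 1. Publish the thresholds of Section 2.2 and fresh coins $g_t,\sigma_t$.
> 2. Receive $Y_t$ and $Y_t'$, randomized independently.
> 3. Store the scores (2.1) and, if $K<B$, update the weights by (2.3).
>
> **Output:** the intervals (2.5) at the required times and probabilities.

The weights and the sums in (2.4) depend on a cut only through its position among the published thresholds. The number of arithmetic operations is therefore polynomial in $n$ and $\log B$.

## 3 Theoretical guarantees

### 3.1 Assumptions

**Assumption 3.1.** *We have $0<\varepsilon\le1$, $n\varepsilon^2\ge3\log B$, and $B\ge B_0$ for a sufficiently large universal constant $B_0$.*

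This assumption is in force for Theorems 3.2–3.5. It gives $\Lambda\ge1$, $H\asymp\Lambda$ and $\kappa\le5/\varepsilon$. Constants implied by $\asymp$, $\lesssim$ and $\gtrsim$ are universal. Ties are allowed, and no distribution is assumed.

### 3.2 Localization and decoding rates

**Theorem 3.2 (Uniform localization).** *For every responsive stream, with probability at least $1-\alpha/2$,*
$$
0\le R_t(b)-R_t^-(b)\le2\kappa\sqrt{2n\ell}+2n/K\qquad\text{for all }t\le n\text{ and all }b.
$$
*If $K\ge B$, then $R_t^-=R_t$.*

**Theorem 3.3 (Monotone decoding).** *Let $\lambda\ge1$. For every fixed stream and every cut $b$,*
$$
\mathbb P\Bigl\{\max_{t\le n}|\widehat R_t(b)-R_t^-(b)|>128\,\kappa H\sqrt{n\lambda}\Bigr\}\le6e^{-\lambda}.
\tag{3.1}
$$
*For every responsive stream,*
$$
\mathbb P\Bigl\{\max_{t\le n}\max_b|\widehat R_t(b)-R_t^-(b)|>6\,\kappa H\sqrt{n\lambda}\Bigr\}\le2(B+1)^2e^{-\lambda}.
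\tag{3.2}
$$

Bound (3.1) pays only a constant factor for the maximum and minimum in (2.4). Since $\widehat R_t$ is monotone, inverting it at $k$ probabilities requires accuracy at only $O(k)$ cuts.

### 3.3 Simultaneous coverage and minimax rates

Call $\mathcal I_t(\tau)$ *accurate* if it contains the empirical quantile $Q_t(\tau t)$ and each of its points has rank error at most $2\rho/n$. Put $\Gamma=0$ if $K\ge B$, and $\Gamma=2\kappa\sqrt{2n\ell}+3n/K$ otherwise.

**Theorem 3.4 (Finite-sample coverage).** *Each of the following holds with probability at least $1-\alpha$.*

*(a) For a fixed stream and any $k$ prespecified probabilities in $(0,1)$, all $k$ intervals at time $n$ are accurate with*
$$\rho=\Gamma+128\kappa H\sqrt{n\log(72k/\alpha)}.$$

*(b) For a fixed stream, the intervals are accurate for all $t\le n$ and $\tau\in(0,1)$ with*
$$\rho=\Gamma+128\kappa H\sqrt{n\log(36K/\alpha)}.$$

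*(c) For a responsive stream, the conclusion of (b) holds with*
$$\rho=\Gamma+6\kappa H\sqrt{n\log\{4(B+1)^2/\alpha\}}.$$

From now on let $\tau_j=j/(k+1)$ for $1\le j\le k$. The *terminal loss* is $\max_je_n(\widehat q_{n,j},\tau_j)$, and the *running loss* is $\max_{t\le n}\max_je_t(\widehat q_{t,j},\tau_j)$. The *minimax error* is the infimum of all $\Delta$ for which some one-pass protocol has loss at most $\Delta$, with probability at least $0.9$, on every stream in the class.

**Theorem 3.5 (Minimax rank error).** *For every $k\ge1$, the minimax errors satisfy*
$$
\Delta\asymp\sqrt{\frac{\log B+\Lambda^2\min(\log 2k,\Lambda)}{n\varepsilon^2}}\qquad\text{(fixed streams, terminal loss)},\tag{3.3}
$$
$$
\Delta\asymp\sqrt{\frac{\log B+\Lambda^3}{n\varepsilon^2}}\qquad\text{(fixed streams, running loss)},\tag{3.4}
$$
$$
\Delta\asymp\sqrt{\frac{\Lambda^2\log B}{n\varepsilon^2}}\qquad\text{(responsive streams, either loss)}.\tag{3.5}
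$$
*Algorithm 1 attains all three rates.*

Suppose first that $\log B\asymp\log(n\varepsilon^2)$. The error of the median, multiplied by $\varepsilon\sqrt n$, then has order $\log^{1/2}B$ in random order, $\log B$ for fixed streams, and $\log^{3/2}B$ for responsive streams.

Suppose instead that $\log B\ge\Lambda^3$. Tracking every quantile of a fixed stream then has the same rate as estimating one quantile in random order. A responsive stream still costs a further factor $\Lambda$.

Parts (a) and (b) of Theorem 3.4 also hold for streams that see the thresholds and localization reports but not $(g_t,Y_t)$. The conditioning in Appendix C makes such a stream fixed. The extra cost in (3.5) thus comes from exposing the score reports.

The next result concerns population quantiles on the scale of the data.

**Corollary 3.6 (Smooth populations).** *Let the observations be independent on $[0,1]$, with possibly different densities that are 1-Lipschitz and take values in $[1/2,2]$. Let $\overline Q_j$ be the $\tau_j$-quantile of their average CDF. Suppose $\varepsilon\le1$ and $L=\log(n\varepsilon^2)$ is sufficiently large. The minimax error for the loss $\max_j|\widehat q_j-\overline Q_j|$ has order*
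$$
\frac{L\sqrt{\min(\log 2k,L)}}{\varepsilon\sqrt n}.
$$
*The lower bound holds even if the density changes only once, at a known time, and both densities tend uniformly to one with Lipschitz constants tending to zero as $L\to\infty$.*

The width bound of Liu and Hu (2026) is a tree height of order $\log 2k$ times a calibration factor $\sqrt{\log 2k}$, divided by $\varepsilon\sqrt n$. Once identical distribution is relaxed, the first factor must be replaced by $\log(n\varepsilon^2)$. No protocol retains their width over this class when $\log 2k=o(L)$.

## 4 Targets revealed after collection

### 4.1 A comparison problem

Fix integers $1\le d\le M$ and $N$, and put
$$
m=3dM,\qquad A=c_1\log M\sqrt{\frac{\log 2d}{N\varepsilon^2}}.
$$
Draw the following independently:

- $\theta$, uniform on $[-1/(4m),1/(4m)]^{m-1}$;
- $J_j$, uniform on $\{(3j-2)M+1,\dots,(3j-1)M\}$, for $1\le j\le d$;
- fair signs $\xi_1,\dots,\xi_d$.

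With $\theta_0=\theta_m=0$, the function $F_\theta(b)=b/m+\theta_b$ is a CDF on $[m]$. A one-pass protocol is run on $N$ independent draws from $F_\theta$, giving a transcript $Z$. Only then is the server told the cuts $J_j$ and the levels
$$
y_j=F_\theta(J_j)-\xi_jA.
$$
It must decide on which side of each level the CDF lies.

**Proposition 4.1 (Late comparisons).** *There are universal constants $c_1>0$ and $M_0$ such that the following holds for $M\ge M_0$, $0<\varepsilon\le1$ and $N\varepsilon^2\ge M^{10}$. Every protocol and every randomized guess $\widehat\xi(Z,J,y)$ satisfy*
$$\mathbb P(\widehat\xi=\xi)\le0.88.$$
*Moreover, $NA\ge4$, $|y_j-J_j/m|\le1/m$, and the event*
$$
\mathcal E=\bigl\{\xi_j\{R_N(J_j)-Ny_j\}\ge NA/2\ \text{ for all }j\bigr\}
$$
*has probability at least $0.99$.*

### 4.2 Connections with private and robust streaming bounds

Edmonds et al. (2020) prove a $\log^2B$ sample lower bound for noninteractive threshold queries. Liu, Chang and Hu (2026) show that the minimax integrated squared CDF risk has order $\log^2(n\varepsilon^2)/(n\varepsilon^2)$, allowing interaction. These results correspond to the factor $\log M$ in $A$. Proposition 4.1 adds the factor $\sqrt{\log 2d}$ and applies to comparisons, which are all that a quantile estimate provides. In the central model, Bairaktari et al. (2026) prove a $\log^{3/2}$ lower bound for the maximum error of prefix sums.

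The effect of order on quantile computation is classical for memory-limited algorithms (Guha and McGregor, 2009). Ben-Eliezer and Yogev (2020) attack random sampling by adaptively entering nested intervals. Our responsive streams use that geometry, but must defeat every protocol, including one that anticipates the attack. Other separations between fixed and adaptive streams concern memory (Kaplan et al., 2021) and central privacy (Bun et al., 2026).

## 5 Concluding remarks

An imposed arrival order adds a term to the squared error of private quantile estimation, while dependence on public reports multiplies it by $\Lambda^2$. Algorithm 1 is optimal in both settings. For empirical quantiles and a known horizon, it also provides the compact reports and time-uniform bands raised by Liu and Hu (2026).

The results concern rates. The constants are large, and we make no claim about performance at practical sample sizes. The decoder stores its history, so attaining (3.3) with little memory remains open. We also leave open the sharp constants and the regime $\varepsilon\to\infty$.

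## Proof organization

Appendices A–C prove the upper bounds and Appendices D–E the lower bounds. Appendix F treats smooth populations.

Several ingredients are borrowed. The score bit is a public-coin form of the hemisphere randomizer of Duchi et al. (2018); a similar form appears in Liu, Chang and Hu (2026). Placing thresholds at quantiles of exponential weights is due to Okoroafor et al. (2023). We drive those weights with random-sign reports in the manner of Bassily and Smith (2015). Formula (2.4) is modeled on the max–min formula of isotonic regression (Barlow et al., 1972), and Lemma C.1 uses the index chains of Fenwick (1994). The Hilbert kernel in Appendix D is the classical witness for the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). Padding a stream to move its median is a standard streaming reduction.

## Appendix A. Privacy and Score Moments

The public coins are drawn independently of $x_t$. Given them and the past, the two bits are independently randomized, each with likelihood ratio at most $e^{\varepsilon/2}$. The report is therefore $\varepsilon$-LDP.

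*Proof of Proposition 2.1.* For a unit vector $e$ and a standard normal vector $g$, we have $\mathbb E[g\operatorname{sign}\langle g,e\rangle]=\sqrt{2/\pi}\,e$. Taking $e_v=\mathbf 1\{I_t\in v\}/\sqrt{H+1}$ gives $\mathbb E\psi_{t,v}=\mathbf 1\{I_t\in v\}$.

Let $X=\langle\phi,\psi_t\rangle$ and let $X'$ be an independent copy. Since $|Y_t|=1$, the variable $|X|$ is the absolute value of a $N(0,V\|\phi\|_2^2/4)$ variable. Jensen's inequality, symmetry and convexity give
$$
\mathbb Ee^{X-\mathbb EX}\le\mathbb E\cosh(X-X')\le\mathbb E\cosh(2X)=e^{V\|\phi\|_2^2/2}.\qquad\square
$$

## Appendix B. Localization

*Proof of Theorem 3.2.* Put $u_t(b)=\mathbf 1\{\beta_{t,I_t-1}<b<\beta_{t,I_t}\}$. The event $I_t\le c_t(b)$ is the event $x_t\le\beta_{t,c_t(b)}$. Hence
$$
\mathbf 1\{x_t\le b\}-\mathbf 1\{I_t\le c_t(b)\}=\mathbf 1\{\beta_{t,c_t(b)}<x_t\le b\}\le u_t(b).
$$
For the inequality, the event in the middle forces $I_t=c_t(b)+1$, and $b<\beta_{t,c_t(b)+1}$. It suffices to bound $U(b)=\sum_{t\le n}u_t(b)$. If $K\ge B$, then $U\equiv0$. If $\gamma>1$, the claimed bound exceeds $n$. Assume therefore that $K<B$ and $\gamma\le1$.

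By (2.2), the cuts strictly between two consecutive thresholds have total weight at most $W_t/K$. Thus $\sum_bw_t(b)u_t(b)\le W_t/K$, whatever $x_t$ is. Given the past and $x_t$, the variable $\widehat u_t(b)$ lies in $[-\kappa,\kappa]$ and has mean $u_t(b)$. Hoeffding's lemma and $e^\gamma-1\le2\gamma$ give
$$
\mathbb E(W_{t+1}\mid\text{past},x_t)\le e^{\gamma^2\kappa^2/2}\sum_bw_t(b)e^{\gamma u_t(b)}\le W_t\,e^{\gamma^2\kappa^2/2+2\gamma/K}.
$$
Write $\widehat U=\sum_{t\le n}\widehat u_t$, and note that $n\gamma^2\kappa^2/2=\ell$. Iterating the display, and separately iterating Hoeffding's lemma, yields
$$
\mathbb E\sum_be^{\gamma\widehat U(b)}\le(B+1)e^{\ell+2\gamma n/K},\qquad
\mathbb E\sum_be^{\gamma\{U(b)-\widehat U(b)\}}\le(B+1)e^{\ell}.
$$
Apply Markov's inequality to each sum at level $\alpha/4$. With probability at least $1-\alpha/2$, every cut satisfies
$$
U(b)\le4\ell/\gamma+2n/K=2\kappa\sqrt{2n\ell}+2n/K.\qquad\square
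$$

## Appendix C. Monotone Decoding and Coverage

**Lemma C.1 (Short paths).** *Fix $c$, and let $c'$ move monotonically from $c$ to $0$ or from $c$ to $K$. The set $\mathcal D(\mu(c\wedge c',c\vee c'))$ undergoes at most $3H$ insertions and deletions in total.*

*Proof.* Suppose that the current value $p$ of $\mu$ is an odd multiple of $2^j$. Its next value is $p-2^j$ in the downward direction and $p+2^j$ in the upward direction. If $p=0$, it does not change.

A downward change clears the lowest nonzero bit and deletes one node, so there are at most $H$ such operations. An upward change performs a binary carry, which inserts one node and deletes some others. It strictly increases $j$, so there are at most $H$ insertions. The number of deletions is then at most $|\mathcal D(c)|+H\le2H$. $\square$

*Proof of Theorem 3.3.* Write $S_t(a,a')=\overline S_t(a,a')+E_t(a,a')$, where
$$
\overline S_t(a,a')=\sum_{s\le t}\mathbf 1\{I_s\le\mu(c_s(a),c_s(a'))\}\in[R_t^-(a),R_t^-(a')].
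$$
Taking $a=b$ or $a'=b$ in (2.4) gives
$$
R_t^-(b)-\max_{a'\ge b}|E_t(b,a')|\ \le\ \widehat R_t(b)\ \le\ R_t^-(b)+\max_{a\le b}|E_t(a,b)|.
\tag{C.1}
$$

*Fixed streams.* Condition on the stream and on all localization coins and bits. The thresholds and cells are now deterministic. The vectors $\zeta_s$ are independent and satisfy Proposition 2.1, because localization never uses the score reports.

Consider either maximum in (C.1). Each variable in it has the form $\sum_{s\le t}\langle\phi_s,\zeta_s\rangle$ for an array $\phi\in\{0,1\}^{[n]\times\mathcal V}$ that does not depend on $t$. List these arrays as the free cut moves away from $b$, and put the zero array first. By Lemma C.1, this list has total Hamming length at most $nH+3nH$.

Choose $p$ with $4nH\le2^p\le8nH$. Changing one entry at a time and repeating the last array, we obtain a path $\phi(0)=0,\phi(1),\dots,\phi(2^p)$ that visits the whole list and satisfies $\|\phi(i)-\phi(i')\|_2^2\le|i-i'|$. Let $T_t(i)=\sum_{s\le t}\langle\phi_s(i),\zeta_s\rangle$. Doob's exponential inequality gives
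$$
\mathbb P\Bigl\{\max_{t\le n}|T_t(i)-T_t(i')|>\sqrt{2V|i-i'|x}\Bigr\}\le2e^{-x}.
$$
For $0\le l\le p$, apply this with $x=\lambda+2l$ to the endpoints of the $2^l$ dyadic blocks of length $2^{p-l}$. The total failure probability is at most $2e^{-\lambda}/(1-2e^{-2})\le3e^{-\lambda}$.

Each interval $[0,i]$ is a union of at most one block of each length. Outside the failure event, therefore,
$$
\max_{t,i}|T_t(i)|\le4\sqrt{VnH\lambda}\sum_{l\ge0}2^{-l/2}\sqrt{1+2l}\le36\sqrt{VnH\lambda}\le128\kappa H\sqrt{n\lambda}.
$$
Here we used $V\le4\pi H\kappa^2$. Treating both maxima in (C.1) proves (3.1).

*Responsive streams.* For each fixed pair $a\le a'$, the process $E_t(a,a')$ is a martingale. Its increments are conditionally sub-Gaussian with variance proxy $VH$. Hence $\max_t|E_t(a,a')|\le\sqrt{2VHn\lambda}\le6\kappa H\sqrt{n\lambda}$, except with probability $2e^{-\lambda}$. A union bound over pairs and (C.1) prove (3.2). $\square$

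*Proof of Theorem 3.4.* If $|\widehat R_t-R_t|\le\rho$ at the two cuts $Q_t(y)-1$ and $Q_t(y)$, then
$$
\widehat Q_t(y-\rho)\le Q_t(y)\le\widehat Q_t(y+\rho).
\tag{C.2}
$$
The first inequality is trivial if $Q_t(y)=B$, and otherwise follows from $\widehat R_t(Q_t(y))\ge y-\rho$. The second is trivial if $Q_t(y)=1$, and otherwise follows from $\widehat R_t(Q_t(y)-1)<y+\rho$ and monotonicity.

Applying (C.2) at $y=\tau t$ and $y=\tau t\pm2\rho$ gives
$$
Q_t(\tau t)\in\mathcal I_t(\tau)\subseteq[Q_t(\tau t-2\rho),Q_t(\tau t+2\rho)].
$$
Every $q$ in the last interval has $R_t(q)\ge\tau t-2\rho$ and $R_t(q-1)<\tau t+2\rho$. Accuracy thus requires control at six cuts.

Part (a) follows from Theorem 3.2 and a union bound of (3.1) over $6k$ cuts. Part (c) follows from Theorem 3.2 and (3.2).

For (b), apply (3.1) at all cuts if $K\ge B$. Otherwise apply it at $0$, at $B$, and at $Q_n(in/K)-1$ and $Q_n(in/K)$ for $1\le i\le K$. In either case at most $3K$ cuts are selected. In the second case, every cut lies between selected cuts $b'\le b''$ with $R_n(b'')-R_n(b')\le n/K$. The same increment bound holds for every $R_t$. Monotonicity extends the error bound to all cuts at an additional cost $n/K$, which is included in $\Gamma$. $\square$

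## Appendix D. The Comparison Problem

*Proof of Proposition 4.1.* The hypotheses imply $M^4A\to0$ and $NA\to\infty$ as $M\to\infty$, uniformly in the other parameters. For large $M$ we therefore have $NA\ge4$ and $|y_j-J_j/m|\le1/(4m)+A\le1/m$. Hoeffding's inequality gives
$$
\mathbb P(\mathcal E^c)\le2d\,e^{-NA^2/2}\le(2d)^{1-c_1^2\log^2M/2}\le0.01.
$$
It remains to bound the success probability of a guess.

*Step 1: a logarithmic spike.* For $i\in\mathbb Z$, let $h(i)=\sum_{l=|i|+1}^M(2l-1)^{-1}$. Then $h(0)\ge\frac12\log M$, and $h(i)=0$ for $|i|\ge M$. Its increments are
$$
h'(i)=h(i)-h(i-1)=\frac{\mathbf 1\{1-M\le i\le M\}}{1-2i}.
$$
They sum to zero and have $\ell_1$ norm $2h(0)$. At frequency $2x\in(0,\pi]$, their Fourier transform has modulus
$$
2\Bigl|\sum_{l=1}^M\frac{\sin\{(2l-1)x\}}{2l-1}\Bigr|\le2(1+\pi/2)\le6.
\tag{D.1}
$$
Indeed, the terms with $2l-1\le1/x$ contribute at most one to the sum. Any sum of consecutive numerators has modulus at most $1/\sin x\le\pi/(2x)$. Abel summation therefore bounds the remaining terms by $\pi/2$.

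Define $\chi_i(b)=2A\,h(b-i)/h(0)$. The vector $\chi_{J_j}$ equals $2A$ at $J_j$ and vanishes at every other $J_{j'}$. Its increments are supported in the $j$th block $\{3M(j-1)+1,\dots,3Mj\}$.

*Step 2: a two-sided likelihood bound.* Let $a_t(x)$ be the density of $\mathcal M_t(\cdot\mid x,z_{1:t-1})$ with respect to $\mathcal M_t(\cdot\mid1,z_{1:t-1})$, evaluated at $z_t$. Choose versions with values in $[e^{-\varepsilon},e^\varepsilon]$, so that $|a_t-1|\le2\varepsilon$. Relative to the transcript law on the all-ones stream, the likelihood is
$$
\mathcal L_z(\theta)=\prod_{t=1}^N\langle a_t,p_\theta\rangle,\qquad p_\theta(x)=F_\theta(x)-F_\theta(x-1).
$$
Call $\theta$ *interior* if $\|\theta\|_\infty\le1/(4m)-2A$. This fails with probability at most $8m^2A\le72M^4A\le0.01$.

Fix an interior $\theta$, any transcript $z$, and a possible value $i$ of $J_j$. Then $\theta\pm\chi_i$ lie in the cube, and $\langle a_t,p_{\theta\pm\chi_i}\rangle=\langle a_t,p_\theta\rangle(1\pm\omega_{t,i})$, where
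$$
\omega_{t,i}=\frac{2A}{h(0)}\cdot\frac{\sum_x\{a_t(x)-1\}h'(x-i)}{\langle a_t,p_\theta\rangle}.
$$
The second denominator is at least $1/e$, so $|\omega_{t,i}|\le8eA\le1/2$. Put $\Omega_i=\sum_t\omega_{t,i}^2$. The product of the two likelihood ratios is $\prod_t(1-\omega_{t,i}^2)\ge e^{-2\Omega_i}$. Consequently,
$$
\max_{\pm}\frac{\mathcal L_z(\theta\pm\chi_i)}{\mathcal L_z(\theta)}\ge e^{-\Omega_i}.
\tag{D.2}
$$
Restrict $a_t-1$ to the $j$th block and apply Parseval's identity with (D.1). Summing over the $M$ possible values of $J_j$ gives
$$
\sum_i\Bigl[\sum_x\{a_t(x)-1\}h'(x-i)\Bigr]^2\le36\cdot3M\cdot4\varepsilon^2.
$$
The average of $\Omega_i$ over these values is therefore at most
$$
6912\,e^2\,\frac{NA^2\varepsilon^2}{\log^2M}=6912\,e^2c_1^2\log 2d.
$$
Choose $c_1$ to make this equal to $10^{-4}\log 2d$. By Markov's inequality, $\Omega_i\le0.01\log 2d$ for at least 99% of the values $i$.

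The pairs $(J_j,\xi_j)$ are independent of each other and of $(\theta,Z)$. Define
$$
\varrho_j=\mathcal L_Z(\theta-\xi_j\chi_{J_j})/\mathcal L_Z(\theta).
$$
Given $Z$ and an interior $\theta$, these ratios are independent. By (D.2), each is at least $(2d)^{-0.01}$ with probability at least $0.495$.

*Step 3: the posterior of the signs.* Reveal the whole vector $\vartheta=\theta-\frac12\sum_j\xi_j\chi_{J_j}$. This can only help the server, because $y_j=J_j/m+\vartheta_{J_j}$. Let $\Pi$ be the posterior of $\xi$ given $(Z,J,\vartheta)$. Since the prior of $\theta$ is uniform, $\Pi(s)$ is proportional to $\mathcal L_Z(\vartheta+\frac12\sum_js_j\chi_{J_j})$ when this argument lies in the cube, and is zero otherwise.

Flipping the true sign $\xi_j$ replaces $\theta$ by $\theta-\xi_j\chi_{J_j}$. Thus $\Pi(\xi)\le(1+\sum_j\varrho_j)^{-1}$ for interior $\theta$. With $T\sim\mathrm{Bin}(d,0.495)$,
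$$
\mathbb E\,\Pi(\xi)\le0.01+(2d)^{0.01}\,\mathbb E\frac1{1+T}
=0.01+(2d)^{0.01}\frac{1-0.505^{d+1}}{0.495(d+1)}\le0.77.
$$
The second summand is below $0.76$ for $d=1$ and below $0.69$ for $d\ge2$. Finally,
$$
\mathbb P(\widehat\xi=\xi)\le\mathbb E\max_s\Pi(s)\le\Bigl\{\mathbb E\sum_s\Pi(s)^2\Bigr\}^{1/2}=\{\mathbb E\,\Pi(\xi)\}^{1/2}\le0.88.\qquad\square
$$

## Appendix E. Minimax Rank Error

This appendix proves Theorem 3.5. If $K<B$, then $n/K\le\log B/\varepsilon^2\le\sqrt{n\log B}/\varepsilon$. Hence $\Gamma\lesssim\sqrt{n\log B}/\varepsilon$ in all cases. The upper bounds follow from Theorem 3.4 with $\alpha=0.1$, using the better of (a) and (b) for (3.3).

For the lower bounds we use the following consequence of monotonicity. For any cut $b$, an estimate $q$ with $e_t(q,\tau)<D/n$ satisfies
$$
R_t(b)\ge\tau t+D\ \Rightarrow\ q\le b,\qquad R_t(b)\le\tau t-D\ \Rightarrow\ q>b.
\tag{E.1}
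$$
Below, $\tau$ denotes a target in $[1/3,2/3]$, which exists for every $k$. A guarantee for all fixed streams also holds for a random stream drawn before the protocol starts.

### E.1 The cost of locating an atom

This bound is due to Aamand et al. (2025), and we include a proof for completeness. Put $\delta=\frac1{30}\sqrt{\log B/(n\varepsilon^2)}$ and draw $\Theta$ uniformly from $\{2,\dots,B-1\}$. Given $\Theta$, draw i.i.d. values with masses $\tau-\delta$, $2\delta$ and $1-\tau-\delta$ at $1$, $\Theta$ and $B$.

By Hoeffding's inequality and (E.1), $\Theta$ is the only value with rank error below $\delta/2$, except with probability $2e^{-n\delta^2/2}$. This is at most $0.01$ for large $B_0$.

Use the densities $a_t$ of Appendix D. For two values of $\Theta$, the conditional $\chi^2$ divergence of one report is at most $e(8\delta\varepsilon)^2$. The chain rule for relative entropy gives $I(\Theta;Z_{1:n})\le0.2\log B$. By Fano's inequality, $\Theta$ is recovered with probability at most $1/2$. Hence every minimax error in the theorem is at least $\delta/2$.

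This proves all the lower bounds when $\Lambda$ is bounded by a universal constant. For the remaining cases, put
$$
M=\lfloor e^{\Lambda/640}\rfloor.
$$
We may assume that $M$ is sufficiently large. Then $\log M\asymp\Lambda$ and $3M^2\le B$.

### E.2 Fixed streams and terminal loss

Take $N=\lfloor n/9\rfloor$ and $d=\min(k,M)$. Then $N\varepsilon^2\ge M^{10}$. Select the targets
$$
\tau^{(j)}=\frac{j}{k+1}\Bigl\lfloor\frac{k+1}{d+1}\Bigr\rfloor,\qquad1\le j\le d,
$$
and set $\tau^{(0)}=0$ and $\tau^{(d+1)}=1$. Consecutive members differ by at least $1/(4d)$.

Draw the first $N$ values as in Proposition 4.1. Put $J_0=y_0=0$, $J_{d+1}=m$, $y_{d+1}=1$, and
$$
P_j=\lfloor n\tau^{(j)}-Ny_j\rfloor.
$$
We have $y_j-y_{j-1}\le(4M+2)/m\le2/d$ and $n\ge9N$. Therefore $0=P_0\le P_1\le\dots\le P_{d+1}=n-N$. Complete the stream with $P_j-P_{j-1}$ copies of $J_j$ for $1\le j\le d+1$.

Now $R_n(J_j)=R_N(J_j)+P_j$. On $\mathcal E$,
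$$
\xi_j\{R_n(J_j)-n\tau^{(j)}\}\ge NA/2-1\ge NA/4.
$$
By (E.1), estimates with loss below $NA/(4n)$ then reveal every $\xi_j$. The last $n-N$ reports can be simulated from $(Z_{1:N},J,y)$. Such a loss with probability $0.9$ would thus give a guess with success probability at least $0.89$, contradicting Proposition 4.1. It follows that
$$
\Delta\ge\frac{NA}{4n}\gtrsim\frac{\Lambda\sqrt{\min(\log 2k,\Lambda)}}{\varepsilon\sqrt n}.
$$
Together with E.1, this proves (3.3).

### E.3 Fixed streams and running loss

Take $N=\lfloor n/9\rfloor$ and $d=M$. Follow the $N$ values of Proposition 4.1 by $2N$ copies of $1$, and then by copies of $m$. Since $y_j\in[0,1]$, the times
$$
t_j=\lceil(2N+Ny_j)/\tau\rceil
$$
lie in $[3N,9N]$. The quantity $R_{t_j}(J_j)-\tau t_j$ is within one of $R_N(J_j)-Ny_j$.

On $\mathcal E$, a running loss below $NA/(4n)$ therefore reveals $\xi_j$ through the estimate at time $t_j$. As in E.2, Proposition 4.1 forces $\Delta\ge NA/(4n)\gtrsim\Lambda^{3/2}/(\varepsilon\sqrt n)$. Together with E.1, this proves (3.4).

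### E.4 Responsive streams

It suffices to consider terminal loss at the single target $\tau$. Fix a protocol, and take
$$
d=M,\qquad r=\Bigl\lfloor\frac{\log B}{4\log M}\Bigr\rfloor\ge160,\qquad N=\Bigl\lfloor\frac n{3r}\Bigr\rfloor.
$$
Then $(m+1)^r\le M^{3r}<B$ and $N\varepsilon^2\ge\frac43e^\Lambda\log M-1\ge M^{10}$. Let $\mathcal P$ be the marginal law on $[m]^N$ of the sample in Proposition 4.1. For $X\in[m]^N$, write $R^X$ for its rank function.

*Step 1: one phase.* Run any one-pass protocol on $X\sim\mathcal P$, obtaining $Z$. With fresh randomness, draw $X'$ from the conditional law of $X$ given $Z$. The samples are conditionally i.i.d. given $Z$, so
$$
(X,X',Z)\overset{\mathrm{law}}=(X',X,Z).
\tag{E.2}
$$
The rule $\widehat\xi_j=\operatorname{sign}\{R^{X'}(J_j)-Ny_j\}$ is an admissible guess in Proposition 4.1. It is correct whenever $\mathcal E$ holds and $\|R^X-R^{X'}\|_\infty<NA/2$. This last inequality therefore has probability at most $0.89$. By (E.2),
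$$
\mathbb P\Bigl\{\max_{0\le b\le m}(R^X-R^{X'})(b)\ge NA/2\Bigr\}\ge0.05.
\tag{E.3}
$$
The maximum is always nonnegative, since the difference vanishes at $b=0$.

*Step 2: two streams with the same transcript law.* Use $r$ phases of $N$ users, and let $b_0=1$. In phase $i$, encode $x\in[m]$ by the value
$$
b_{i-1}+x(m+1)^{r-i}.
$$
Given the past, this encoding and the next $N$ steps of the protocol form a one-pass $\varepsilon$-LDP protocol on $[m]$.

Stream I draws a fresh $X_i\sim\mathcal P$ and submits its encoding. After the phase it draws $X_i'$ from the posterior, as in Step 1. Stream II instead draws and submits $X_i'$, and afterwards draws $X_i$ from the posterior. Both streams then compute
$$
D_i=\max_{0\le b\le m}(R^{X_i}-R^{X_i'})(b),\qquad b_i=b_{i-1}+J_i^*(m+1)^{r-i},
$$
where $J_i^*$ is the smallest maximizer. All encoded values and all $b_i$ are at most $(m+1)^r<B$.

Both streams are responsive. By (E.2) and induction on $i$, they induce the same joint law for the transcript and all the pairs $(X_i,X_i')$.

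*Step 3: the discrepancies add at one cut.* We have $0\le b_r-b_i<(m+1)^{r-i}$. Hence the phase-$i$ encoding of $x$ is at most $b_r$ exactly when $x\le J_i^*$. After all phases, the rank of $b_r$ is
$$
T=\sum_iR^{X_i}(J_i^*)\ \text{ in Stream I},\qquad T'=\sum_iR^{X_i'}(J_i^*)\ \text{ in Stream II},
$$
and $T-T'=\sum_iD_i$.

Bound (E.3) holds conditionally on the past in every phase. The number of phases with $D_i\ge NA/2$ thus stochastically dominates $\mathrm{Bin}(r,0.05)$. By Chebyshev's inequality it is at least $r/40$ with probability at least $1-80/r\ge1/2$. Therefore
$$
\mathbb P(T-T'\ge rNA/80)\ge1/2.
\tag{E.4}
$$

*Step 4: moving the target to that cut.* Both streams finish with $\lfloor\tau n-(T+T')/2\rfloor$ copies of $1$, followed by copies of $B$. The number of ones lies in $[0,n-rN]$, because $rN\le n/3$. The completion is the same function of the pairs in both streams. Hence $(T,T',\widehat q)$ has the same law in both, where $\widehat q$ is the final estimate.

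On the event in (E.4), Stream I has $R_n(b_r)\ge\tau n+D$ and Stream II has $R_n(b_r)\le\tau n-D$, with
$$
D=rNA/160-1\ge rNA/320.
$$
By (E.1), $\widehat q>b_r$ has error at least $D/n$ in Stream I, and $\widehat q\le b_r$ has error at least $D/n$ in Stream II. One of the two streams therefore causes this error with probability at least $1/4$. Since $rN\ge n/6$,
$$
\Delta\gtrsim A\gtrsim\log^{3/2}M\sqrt{\frac r{n\varepsilon^2}}\gtrsim\Lambda\sqrt{\frac{\log B}{n\varepsilon^2}}.
$$
This proves (3.5) and completes the proof of Theorem 3.5. $\square$

## Appendix F. Smooth Populations

*Proof of Corollary 3.6.* Write $\overline F$ for the average CDF.

*Upper bound.* Put $B=\lceil n\varepsilon^2\rceil$ and replace each observation $X_t$ by $\lceil BX_t\rceil$. Then $\Lambda\asymp\log B\asymp L$. Conditionally on the data, Theorem 3.4(a) and (b), with $\alpha=0.05$, give estimates $q_j$ whose rank errors are bounded by some $\Delta$ of the stated order.

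By Hoeffding's inequality, with probability at least $0.95$,
$$
\max_b|R_n(b)/n-\overline F(b/B)|\le\delta:=\sqrt{\log(40B)/(2n)}.
$$
The average density is at least $1/2$. On both events, $|q_j/B-\overline Q_j|\le2(\Delta+\delta)+1/B$ for all $j$, as required.

*Lower bound.* Put $M=\lfloor(n\varepsilon^2)^{1/40}\rfloor$ and $\eta=M^{-11}$. Define $N$, $d$ and $\tau^{(j)}$ as in E.2. For $1\le i\le3M$, associate with the value $3M(j-1)+i$ the interval
$$
\tau^{(j)}+M^{-5}[i-1,i].
$$
For large $M$ these intervals lie in $(0,1)$, have disjoint interiors, and are ordered as the values are.

Transform each of the $N$ discrete observations independently. With probability $1-\eta$, replace it by a uniform variable on $[0,1]$. Otherwise draw from the symmetric triangular density on its interval. Given $\theta$, the results are i.i.d. with a density $f^{(1)}$ that satisfies $\|f^{(1)}-1\|_\infty\le3M^{-6}$ and has Lipschitz constant at most $4/M$.

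Composing this transformation with an $\varepsilon$-LDP channel gives likelihood ratios at most
$$
\frac{1-\eta+\eta e^{\varepsilon}}{1-\eta+\eta e^{-\varepsilon}}\le\frac{1+2\eta\varepsilon}{1-\eta\varepsilon}\le e^{4\eta\varepsilon}.
$$
Since $N(4\eta\varepsilon)^2\ge M^{10}$, Proposition 4.1 applies with privacy parameter $4\eta\varepsilon$. Its amplitude satisfies
$$
\eta A=\frac{c_1}4\log M\sqrt{\frac{\log 2d}{N\varepsilon^2}}.
$$

Let $z_j$ be the right endpoint of the interval associated with $J_j$. The first CDF satisfies $F^{(1)}(z_j)=(1-\eta)z_j+\eta(y_j+\xi_jA)$. Define $\delta_j$ by
$$
N\{(1-\eta)z_j+\eta y_j\}+(n-N)(z_j+\delta_j)=n\tau^{(j)}.
$$
Because $|z_j-\tau^{(j)}|\le3M^{-4}$, we have $|\delta_j|\le4M^{-4}$.

Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Give the remaining $n-N$ users the CDF
$$
F^{(2)}(x)=x+\sum_j\delta_j\,\varphi\{16M(x-z_j)\}.
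$$
The summands have disjoint supports inside $(0,1)$. The density is uniformly $1+O(M^{-3})$, with Lipschitz constant $O(M^{-2})$. It depends only on $(J,y)$, so the later reports can be simulated in the comparison problem.

By construction, $\overline F(z_j)-\tau^{(j)}=\xi_j\eta AN/n$. The average density is at most two, so
$$
\xi_j\{z_j-\overline F^{-1}(\tau^{(j)})\}\ge\eta AN/(2n).
$$
Estimates with smaller maximum error reveal every sign. Proposition 4.1 shows that this happens with probability at most $0.88$. Since $\log M\asymp L$, the quantity $\eta AN/(2n)$ has the stated order. $\square$
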